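# THE NUMBER OF DISTANCES NEEDED FOR DISTRIBUTION-FREE ESTIMATION OF NEAREST NEIGHBOR RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional risk of a nearest neighbor rule is to be estimated from its $n$ training pairs. The parameters lie in $[0,1]$ and are known. The observations lie in an arbitrary separable metric space and can be examined only by computing distances between them, at most $Q$ on the average. For the rule which averages $k\le n/6$ neighbors, with squared-error or absolute-error loss, the smallest worst-case mean squared error is shown to be, within absolute constants,

$$\frac1n+\frac{\log^2(1+\min\{k,s\})}{s},\qquad s=1+\frac{kQ}{n}.$$

The lower bound covers adaptive and randomized estimates. It is proved with distributions on a Euclidean space of dimension $O(n^2)$.

Two other kinds of rules with $k\le n/6$ are also treated. For nonincreasing weights $a_i$ and $Q\ge n$, the second term becomes $(n/Q)\sum a_i^2$, up to a factor of order $\log^3(k+1)$. For a two-class majority vote with odd $k$ and $n\le Q\le n^2/\sqrt k$, the smallest error is of order $n/Q$, whatever the value of $k$.

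## I. INTRODUCTION

### I.1 A Description of the Problem

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed, with $X$ in a separable metric space $(\mathcal X,\rho)$ and $\theta$ in $[0,1]$. Ties in distance are broken by independent uniform variables $Z_1,\dots,Z_n$, which are regarded as part of the data $D_n$. Write $\theta_{(i)}$ for the parameter of the $i$th nearest observation to $X$. Throughout,

$$1\le k\le n/6. \tag{1.1}$$

A *weighted rule* has the form

$$\hat\theta=\sum_{i=1}^k a_i\theta_{(i)},\qquad a_1\ge\dots\ge a_k\ge0,\quad \sum a_i=1, \tag{1.2}$$

and is used with the loss $L(\theta,\hat\theta)=|\theta-\hat\theta|^r$, where $r=1$ or $2$. We put $a_i=0$ for $i>k$. The *$k$-nearest neighbor rule* is the case $a_i=1/k$. For the *voting rule*, $\theta\in\{0,1\}$, $k$ is odd, $\hat\theta$ is the majority among $\theta_{(1)},\dots,\theta_{(k)}$, and the loss is $|\theta-\hat\theta|$. In each case the quantity to be estimated is the conditional risk

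$$L_n=E\{L(\theta,\hat\theta)\mid D_n\}. \tag{1.3}$$

Penrod and Wagner [1] give distribution-free bounds for two estimates of $L_n$. The first is the deleted estimate $\hat L_n=n^{-1}\sum L(\theta_i,\hat\theta_i)$, where $\hat\theta_i$ is computed at $X_i$ from the other $n-1$ pairs. Its bound decreases like $1/n$. The second is the holdout estimate with $\sqrt n$ test points, whose bound decreases like $1/\sqrt n$. At the end of their Section III.3 they point out that the weaker bound comes with a saving of a factor $\sqrt n$ in computation.

Computed directly, these estimates use about $n^2$ and $n^{3/2}$ distances. The product of cost and error bound is thus of order $n$ for both. We ask how far any estimate can improve on this exchange.

### I.2 Evaluation of Risk Estimates

An *estimate with budget $Q$* is told $n$, the rule, and all the $\theta_i$ and $Z_i$. It learns about $X_1,\dots,X_n$ only by requesting distances $\rho(X_i,X_j)$. Requests may be random and may depend on earlier answers, but for every data set their expected number must be at most $Q$. Other computation is free. Define

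$$\Delta(Q)=\inf_T\ \sup\ E(T-L_n)^2, \tag{1.4}$$

where the infimum is over estimates with budget $Q$ and the supremum is over metric spaces and distributions of $(X,\theta)$.

The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality within such constants. Logarithms are natural unless a base is shown. We always write

$$s=1+kQ/n. \tag{1.5}$$

### I.3 Discussion of Results

All of the results assume (1.1). For the $k$-nearest neighbor rule, Theorem 1 shows that for every $Q\ge0$,

$$\Delta(Q)\asymp\frac1n+\frac{\log^2(1+\min\{k,s\})}{s}. \tag{1.6}$$

So for $Q\ge n$, and until the error reaches order $1/n$, the product of cost and error can be reduced from $n$ to order $n\log^2(k+1)/k$, and no further. In particular, for large $n$ the accuracy of the deleted estimate costs on the order of

$$n^2\log^2(k+1)/k \tag{1.7}$$

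distances. For bounded $k$ the exchange noted in [1] is the best possible. For $k\ge\sqrt n\log^2 n$, the budget of the holdout estimate already buys the accuracy of the deleted estimate.

Under the conditions of Section II.5 of [1], the squared-error risk of a weighted rule tends to $1+\sum a_i^2$ times the Bayes risk. Theorem 2 shows that the same sum governs the cost of estimating the risk. For $Q\ge n$,

$$c\Big(\frac1n+\frac nQ\sum a_i^2\Big)\le\Delta(Q)\le C\Big(\frac1n+\frac nQ\log^3(k+1)\sum a_i^2\Big). \tag{1.8}$$

With squared-error loss, geometric weights which are truncated far enough out attain the lower bound. The logarithm in (1.6) can therefore be avoided by changing the weights.

For the voting rule, Theorem 3 gives $\Delta(Q)\asymp n/Q$ when $n\le Q\le n^2/\sqrt k$. Here a large $k$ brings no saving.

The accuracy of the deleted estimate and its relatives has been studied by Rogers and Wagner [2], Devroye and Wagner [3], and Celisse and Mary-Huard [4]. Kanagawa [5] computes the deleted squared-error estimate from one fit of the $(k+1)$-nearest neighbor rule. These papers do not count distances. That measure of cost is used by Indyk [6] for metric optimization problems, and by Czumaj and Sohler [7] for the total length of a nearest neighbor graph. For the risk, I know of no earlier lower bound in this model. Nor do I know of an upper bound better than the $n/\epsilon^2$ distances, for error $\epsilon$, which come from sampling terms of $\hat L_n$.

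The closest work is that of Blum and Hu [8], in which distances are free and binary parameters are costly. They show that averaging rules can be evaluated from a number of parameters independent of $k$, while voting rules cannot. Their lower bound for voting is a reduction from a problem about a population of coins, whose complexity was later determined by Lee and Valiant [9]. The idea of such a reduction is borrowed here.

The upper bound in (1.6) uses the multilevel Monte Carlo method of Heinrich [10] and Giles [11], in which squared logarithms are familiar. Sharp rates for adaptive nested Monte Carlo with Lipschitz functions are the subject of a preprint of Dewasurendra [12], which I know only by its title. I do not claim the squared logarithm for coins as new, although the inequality needed is proved below (Lemma 8). What is shown here is that the cutoff at the $k$th neighbor can reproduce a hard Lipschitz function of a hidden coin, even though the rule is linear and the loss may be smooth.

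Chapter II constructs the estimates, Chapter III constructs the difficult distributions, and Chapter IV proves the theorems.

## II. ESTIMATES WHICH USE FEW DISTANCES

### II.1 Preliminary Remarks

Our estimates approximate $\hat L_n$, so we first need its accuracy for large $k$. The following lemma is the stability argument of [1]–[3], and the bound of order $\sqrt k/n$ for voting is due to Devroye and Wagner. A proof is included for completeness.

**Lemma 1:** For a weighted rule, $E(\hat L_n-L_n)^2\le30/n$. For the voting rule, $E(\hat L_n-L_n)^2\le30\sqrt k/n$.

**Proof:** Put $V_i=(X_i,\theta_i,Z_i)$, and let $V,V'$ be two further independent copies. Let $\lambda(V;S)\in[0,1]$ be the loss at $V$ of the rule with data $S$. Suppose that deleting one specified member from a sample of size $n$ or $n-1$ changes the loss at an independent point by at most $\beta$ in mean absolute value. With $S=\{V_3,\dots,V_n\}$, symmetry gives

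$$
\begin{aligned}
EL_n^2&=E\,\lambda(V;D_n)\lambda(V';D_n),\\
EL_n\hat L_n&=E\,\lambda(V;D_n)\lambda(V_1;S\cup\{V_2\}),\\
E\hat L_n^2&\le 1/n+E\,\lambda(V_1;S\cup\{V_2\})\lambda(V_2;S\cup\{V_1\}).
\end{aligned}
$$

The three expectations on the right differ from $E\lambda(V;S)\lambda(V';S)$ by at most $4\beta$, $3\beta$ and $2\beta$. Hence

$$E(\hat L_n-L_n)^2\le 1/n+12\beta. \tag{2.1}$$

The rank of the deleted member is uniform and independent of the ordered list of parameters. Deleting the $i$th neighbor changes a weighted rule by

$$a_i\theta_{(i)}-\sum_{l\ge i}(a_l-a_{l+1})\theta_{(l+1)}\in[-a_i,a_i].$$

The loss has Lipschitz constant at most 2, so we may take $\beta=2/(n-1)$.

A vote can change only if the rank is at most $k$ and the number of ones among the $k$ neighbors is $(k\pm1)/2$. Given $X$ and the distance and tie-breaking variable of the $(k+1)$st neighbor, this number is binomial with some success probability $p$. The two values have total probability

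$$\binom{k}{(k-1)/2}[p(1-p)]^{(k-1)/2}\le 2/\sqrt k .$$

So we may take $\beta=2\sqrt k/(n-1)$. Since $n\ge6$, the lemma follows from (2.1). ∎

### II.2 Thinning the Data

Fix a weighted rule and put

$$\alpha=\sum_{l\le k}(a_l-a_{l+1})\sqrt l=\sum_{l\le k}a_l\big(\sqrt l-\sqrt{l-1}\big).$$

Using $\sqrt l\ge l/\sqrt k$ in the first form, and the Cauchy–Schwarz inequality in the second, we obtain

$$1/k\le\alpha^2\le(1+\log k)\sum a_i^2 . \tag{2.2}$$

For equal weights, $\alpha^2=1/k$.

For an index $i$ and an integer $w\ge1$, define $\hat\theta_{i,w}$ as follows. Keep each of the other observations independently with probability $1/w$, and compute the distances from $X_i$ to those kept. List their parameters in order of distance, repeating each one $w$ times, and pad the list with zeros. Then apply the weights to this list. The expected number of distances is at most $n/w$, and $\hat\theta_{i,1}=\hat\theta_i$.

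Below, $\|\cdot\|_2$ denotes the root mean square with the data held fixed.

**Lemma 2:** For every data set, $\|\hat\theta_{i,w}-\hat\theta_i\|_2\le2\alpha\sqrt w$.

**Proof:** Let $y_1,y_2,\dots$ be the full ordered list and $y_1',y_2',\dots$ the thinned and repeated list. For $l\le k$, let $B$ be the number kept among the first $l$ observations, and let $W$ be the sum of their parameters. The first $wB$ entries of the new list have sum $wW$, so

$$\Big|\sum_{t\le l}(y_t'-y_t)\Big|\le|wB-l|+\Big|wW-\sum_{t\le l}y_t\Big| .$$

Each variable inside the absolute values on the right has mean zero and variance at most $wl$. The left side therefore has norm at most $2\sqrt{wl}$. Multiply by $a_l-a_{l+1}$ and sum over $l$. ∎

**Lemma 3:** For a weighted rule and $Q>0$,

$$\Delta(Q)\le C\Big(\frac1n+\frac{\alpha^2n}{Q}\log^2(1+\min\{k,s\})\Big). \tag{2.3}$$

**Proof:** Hold the data fixed. Let $I$ be a uniform index and put $\xi_w=L(\theta_I,\hat\theta_{I,w})$. Then $E\xi_1=\hat L_n$, and $\|\xi_w-\xi_1\|_2\le4\alpha\sqrt w$ by Lemma 2.

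Let $w_0=\lceil8n/Q\rceil$ and $w_j=2^jw_0$, and let $J\ge0$ be the least integer with $w_J\ge k$. Define

$$\zeta_j=\xi_{w_j}-\xi_{w_{j+1}}\quad(j<J),\qquad \zeta_J=\xi_{w_J},$$

where the two terms of a difference share the index $I$. For every $j$ we have $E\zeta_j^2\le100\alpha^2w_j$. For $j=J$ this holds because $\alpha^2w_J\ge1$.

Let $T$ be the sum, over $0\le j\le J$, of the average of

$$R_j=\Big\lceil\frac{Qw_j}{4n(J+1)}\Big\rceil$$

copies of $\zeta_j$, all copies being independent. The expected number of distances is at most

$$\sum_j 2nR_j/w_j\le Q/2+4n/w_0\le Q.$$

The variance of $T$ is at most $400\alpha^2(J+1)^2n/Q$, and its mean is $E\xi_{w_0}$. If $w_0=1$, this mean is $\hat L_n$. Otherwise $w_0\le16n/Q$, and the squared bias is at most $256\alpha^2n/Q$.

Finally, $k/w_0\le\min\{k,s\}$, so $J+1\le2+\log_2\min\{k,s\}$. Combining these bounds with Lemma 1 gives (2.3). ∎

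## III. A FAMILY OF DIFFICULT DISTRIBUTIONS

### III.1 Motivation

The distributions below have two kinds of points, called anchors and probes. Each probe has a hidden type, which determines the law of its distances to the anchors and hence its expected loss. All distances are nearly equal, so they can be assigned independently and still be Euclidean. A requested distance then amounts to one noisy observation of one probe, while $L_n$ depends on how the types are distributed.

### III.2 Reduction to a Sampling Experiment

Let $\Omega$ be a finite set of types. For $\omega\in\Omega$ and $y\in\{0,1\}$, let $K_{\omega,y}$ be an atomless distribution on $[0,3]$.

A *row of type $\omega$* consists of $n$ independent pairs $(U,Y)$, called position and parameter. With probability $1/3$ a pair equals $(4,0)$. With probability $1/3$ for each $y\in\{0,1\}$, it is an *anchor pair*, with $Y=y$ and $U\sim K_{\omega,y}$. Order the row by position, apply the rule to the parameters to obtain $\hat\theta$, and put

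$$g(\omega)=E\,L(0,\hat\theta). \tag{3.1}$$

In the *sampling experiment*, hidden types $\omega_1,\dots,\omega_n$ are drawn independently from a law $\nu$, which is either $\nu_0$ or $\nu_1$. A strategy repeatedly chooses a pair $(i,y)$, using the past and its own randomization, and receives a fresh draw from $K_{\omega_i,y}$. Call the strategy *admissible* if the number of draws is bounded and has expectation at most $Q$ under $\nu_0$. Let $P_0,P_1$ be the two laws of its record, and let KL denote Kullback–Leibler divergence.

**Lemma 4:** Consider a weighted rule or the voting rule. Suppose that $\mathrm{KL}(P_0\|P_1)\le1/2$ for every admissible strategy, and that

$$\delta=\Big|\sum_\omega(\nu_1(\omega)-\nu_0(\omega))g(\omega)\Big|>0.$$

Then $\Delta(Q)\ge\delta^2/576$. This bound already holds for distributions on the Euclidean space $\mathbb R^{3N}$, for any integer $N\ge\max\{n^2,288/\delta^2\}$.

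**Proof:** Take three classes of $N$ sites: probes with parameter 0, anchors with parameter 0, and anchors with parameter 1. Give the probes independent types with law $\nu_j$, where $j=0$ or $1$. Define a symmetric matrix $u$ with zero diagonal as follows.

- For two anchors with the same parameter, the entry is $-1$.
- For two probes, or two anchors with different parameters, the entry is $4$.
- For a probe of type $\omega$ and an anchor with parameter $y$, the entry is an independent draw from $K_{\omega,y}$.

The matrix $\mathrm{Id}-u/(24N)$ is strictly diagonally dominant with unit diagonal, hence positive definite. The rows of its symmetric square root place the sites on the unit sphere of $\mathbb R^{3N}$, with

$$\rho(v,v')^2=2+u(v,v')/(12N),\qquad v\ne v'. \tag{3.2}$$

Let $X$ be uniform on the sites and let $\theta$ be the parameter of $X$. This is a random distribution. It suffices to bound from below the mean squared error of an estimate $T$, averaged over this distribution and over $j=0,1$.

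Let $\kappa$ be the vector of classes of the $n$ sampled sites. Given $\kappa$, these sites are distinct with probability at least $1-\binom n2/N\ge1/2$. Condition on the names of the sampled sites, assumed distinct, and on the $Z_i$. This does not affect the law of the types or of $u$.

From an anchor, the data appear in this order: anchors of its own class, probes, and the other anchors. The losses at anchors therefore depend only on $\kappa$.

The losses at the unsampled probes are independent, with a common mean $\bar g_j(\kappa)$. When $\kappa$ has its unconditioned distribution, the mean of $\bar g_j(\kappa)$ is $\sum\nu_j(\omega)g(\omega)$.

Now $L_n$ is the average loss over all $3N$ sites, and at most $n$ probes are sampled. Hence there are numbers $\psi_0,\psi_1$, depending only on $\kappa$, such that

$$\psi_1-\psi_0=\frac{\bar g_1-\bar g_0}{3},\qquad E_j(L_n-\psi_j)^2\le\Big(\frac{\sqrt N+n}{3N}\Big)^2\le\frac1N, \tag{3.3}$$

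where $E_j$ denotes the conditional expectation under $\nu_j$.

We may assume that $T$ never requests the same distance twice. By (3.2), a distance between a probe and an anchor is equivalent to a fresh draw in the sampling experiment. All other distances are fixed by the conditioning. Thus $T$ is the output of an admissible strategy. By Pinsker's inequality, its two laws have total variation distance at most $\sqrt{\mathrm{KL}/2}\le1/2$.

Integrate the inequality $(t-\psi_0)^2+(t-\psi_1)^2\ge(\psi_1-\psi_0)^2/2$ over the common part of these laws. This gives

$$\tfrac12\sum_{j}E_j(T-\psi_j)^2\ge(\psi_1-\psi_0)^2/8 .$$

Since $(T-L_n)^2\ge\frac12(T-\psi_j)^2-(L_n-\psi_j)^2$, it follows from (3.3) that

$$\tfrac12\sum_jE_j(T-L_n)^2\ge(\bar g_1-\bar g_0)^2/144-1/N .$$

Remove the conditioning and apply Jensen's inequality to the average over $\kappa$. The average error is at least $\frac12(\delta^2/144-1/N)\ge\delta^2/576$. ∎

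### III.3 Information About Hidden Signs

Our types will be strings of signs. Suppose that finitely many hidden signs are examined in a bounded number of steps. At each step one selects, using the past and independent randomization,

- a sign $\sigma$,
- a probability measure $\mu$, and
- a function $\phi$ with $|\phi|\le1$ and $\int\phi\,d\mu=0$.

An observation is then drawn with density $1+\sigma\phi$ relative to $\mu$. The record contains the selections, the randomization and the observations. Let $P_0$ be its law when the signs are independent and fair. Under that assumption, let $m(\sigma)$ be the conditional mean of $\sigma$ given the record so far. It is a martingale which starts at zero.

**Lemma 5:** (i) A step changes $m(\sigma)$ only for the selected sign. The change is at most $2\sup|\phi|$ in size. Given the past and the selection, its mean square is at most $2\int\phi^2d\mu$.

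(ii) Let $S$ range over a family of disjoint nonempty sets of signs, and let $|t_S|\le1/2$. Let $P_1$ be the law of the record when the signs have density $\prod_S(1+t_S\prod_{\sigma\in S}\sigma)$ relative to the fair law. Then, with $m$ evaluated at the end,

$$\mathrm{KL}(P_0\|P_1)\le\sum_S t_S^2\,E_0\prod_{\sigma\in S}m(\sigma)^2. \tag{3.4}$$

**Proof:** Each factor of the likelihood involves one sign. Fair independent signs therefore remain independent given the record. By Bayes' rule, the mean $m$ of the selected sign changes by $\phi(1-m^2)/(1+m\phi)$. The observation has conditional density $1+m\phi$, and $(1-m^2)/(1+m\phi)\le2$. These facts give (i).

By the same conditional independence,

$$\frac{dP_1}{dP_0}=\prod_S\Big(1+t_S\prod_{\sigma\in S}m(\sigma)\Big).$$

Each inner product has $P_0$-mean zero, being the conditional mean of a product of fair signs. Part (ii) follows from $-\log(1+x)\le-x+x^2$, which holds for $|x|\le1/2$. ∎

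### III.4 Examples With Two Types

Let $\phi$ be a function on $[0,1]$ with $|\phi|\le1$ and $\int\phi=0$. Take $\Omega=\{-1,1\}$, and give $K_{\omega,y}$ the density

$$1+(2y-1)\,\omega\,\phi(u),\qquad 0\le u\le1. \tag{3.5}$$

In a row of either type, the anchor positions are then uniform. Given the positions, the anchor parameters are independent, with

$$P\{Y=1\mid U\}=(1+\omega\phi(U))/2. \tag{3.6}$$

**Lemma 6:** With (3.5),

$$\Delta(Q)\ge c\,\frac{(g(1)-g(-1))^2}{\min\{n,\,1+Q\int\phi^2\}} .$$

**Proof:** Let $\nu_0$ be uniform and let $\nu_1(\omega)=(1+t\omega)/2$, where

$$t=\tfrac12\min\Big\{n,\,1+Q\int\phi^2\Big\}^{-1/2}.$$

By Lemma 5 and the orthogonality of martingale increments, every admissible strategy satisfies

$$\mathrm{KL}(P_0\|P_1)\le t^2\sum_iE_0m(\omega_i)^2\le t^2\min\Big\{n,\,2Q\int\phi^2\Big\}\le\tfrac12 .$$

Apply Lemma 4 with $\delta=t|g(1)-g(-1)|/2$. ∎

**Lemma 7:** For a weighted rule and any $1\ge b_1\ge\dots\ge b_k\ge0$,

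$$\Delta(Q)\ge c\,\frac{(\sum a_ib_i)^2}{\min\{n,\,1+(Q/n)\sum b_i^2\}}. \tag{3.7}$$

In particular, the choice $b_i=1$ gives $\Delta(Q)\ge c/\min\{n,s\}$.

**Proof:** Put $b_{k+1}=0$ and

$$\phi(u)=\sum_{h\le k}(b_h-b_{h+1})\big(\mathbf 1\{u\le h/n\}-h/n\big).$$

This is the centered version of the function which equals $b_i$ on $((i-1)/n,i/n]$ and zero beyond $k/n$. It is nonincreasing and bounded by 1 in absolute value, and $\int\phi^2\le\sum b_i^2/n$.

Let $M$ be the number of anchor pairs in a row, with ordered positions $U_{(i)}$. Put

$$S=\sum_{i\le M}a_i,\qquad H=\sum_{i\le M}a_i\phi(U_{(i)}).$$

By (3.6), given the positions, $\hat\theta$ has mean $(S+\omega H)/2$ and a variance which does not depend on $\omega$. Hence $g(1)-g(-1)$ equals $EH$ if $r=1$ and $E(SH)$ if $r=2$.

Summation by parts gives

$$E(H\mid M)=\sum_{l\le k}(a_l-a_{l+1})\sum_{i\le\min\{l,M\}}E\big(\phi(U_{(i)})\mid M\big). \tag{3.8}$$

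The numbers $E(\phi(U_{(i)})\mid M)$, $i\le M$, are nonincreasing and sum to zero. So (3.8) is nonnegative for every $M$.

Suppose now that $M\ge n/2$, an event of probability at least $1/2$. Then $S=1$. For $l,h\le k$, consider how many of the first $l$ anchor positions are at most $h/n$. This is at least the number of occupied intervals among the first $\min\{l,h\}$ intervals of length $1/n$. Its conditional mean is therefore at least $(1-e^{-1/2})\min\{l,h\}$.

Also $lh/n\le\min\{l,h\}/6$ by (1.1). Since $1-e^{-1/2}-1/6>1/5$,

$$E(H\mid M)\ge\frac15\sum_{l,h}(a_l-a_{l+1})(b_h-b_{h+1})\min\{l,h\}=\frac15\sum a_ib_i .$$

Thus $g(1)-g(-1)\ge\frac1{10}\sum a_ib_i$, and Lemma 6 applies. ∎

## IV. THE LEAST ERROR FOR A GIVEN NUMBER OF DISTANCES

### IV.1 Rules With Equal Weights

Lemma 7 gives the lower bound in (1.6) without the logarithm. To obtain the logarithm we use types with structure at $J$ scales. Let $\omega=(\sigma_1,\sigma_1',\dots,\sigma_J,\sigma_J')\in\{-1,1\}^{2J}$, and put

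$$\epsilon_j=\frac{\sigma_j+\sigma_j'}2,\qquad z(\omega)=\sum_{j=1}^J4^{-j}\epsilon_j,\qquad p(\omega)=\frac12+\frac{z(\omega)}8 . \tag{4.1}$$

Let $\nu_0$ be uniform. For $0<\eta\le4^{-J}/2$, let

$$\nu_1(\omega)=\nu_0(\omega)\prod_{j=1}^J(1+\eta4^j\sigma_j\sigma_j'). \tag{4.2}$$

The point of the next lemma is that its constant does not depend on $J$. The proof uses Burkholder's inequality [13, Theorem 2.12]: there is an absolute constant $C_0$ such that every finite sequence of martingale differences $\xi_h$, with filtration $\mathcal F_h$, satisfies

$$E\Big(\sum\xi_h\Big)^4\le C_0\Big\{E\Big(\sum E(\xi_h^2\mid\mathcal F_{h-1})\Big)^2+\sum E\xi_h^4\Big\}. \tag{4.3}$$

**Lemma 8:** Let $n$ coins have independent hidden types, a coin of type $\omega$ having heads probability $p(\omega)$. Let an adaptive randomized strategy make a bounded number $\tau$ of tosses in all. The laws of its record under $\nu_0$ and $\nu_1$ satisfy

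$$\mathrm{KL}(P_0\|P_1)\le C_1\eta^2E_0\tau,$$

where $C_1\ge1$ is an absolute constant.

**Proof:** Regard a toss as a $\pm1$ variable with mean

$$2p(\omega)-1=\tfrac18\sum_j4^{-j}(\sigma_j+\sigma_j').$$

We generate each toss by consulting at most one sign. Put $v_j(t)=t^{1/4}$ for $t\le16^j$ and $v_j(t)=1$ for $t>16^j$, and define

$$\pi_j(t)=2^{-j}v_j(t)/8,\qquad\gamma_j(t)=2^{-j}/v_j(t). \tag{4.4}$$

At the $t$th toss of a given coin, select at most one of its signs, giving probability $\pi_j(t)$ to each of $\sigma_j$ and $\sigma_j'$. This is possible because

$$2\sum_j\pi_j(t)\le\frac14\Big(\sum_{j:\,2^j\ge t^{1/4}}2^{-j}t^{1/4}+\sum_j2^{-j}\Big)\le\frac34 .$$

If a sign at level $j$ is selected, produce a $\pm1$ variable whose mean is $\gamma_j(t)$ times that sign. If none is selected, produce a fair one. Since $\pi_j\gamma_j=4^{-j}/8$, the toss has the correct law.

Add the selections to the record. This cannot decrease the divergence, and it places us in the setting of Lemma 5.

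Work under $\nu_0$. Fix coin $i$, and let $\tau_i$ be its number of tosses. Let $m$ be the conditional mean of either of its signs at level $j$, and let $\tilde m$ be this martingale stopped after toss number $16^j$ of the coin.

Consider toss $t\le16^j$ of the coin. Condition on the past and on the choice of coin, but not on the selection of a sign. By Lemma 5(i), the second and fourth moments of the increment are at most

$$2\pi_j\gamma_j^2=\tfrac14\,8^{-j}t^{-1/4}\qquad\text{and}\qquad16\pi_j\gamma_j^4\le2\cdot32^{-j},$$

respectively. All other increments of $\tilde m$ vanish.

Write $x_j=\min\{1,\tau_i/16^j\}$. Since $\sum_{t\le l}t^{-1/4}\le\frac43l^{3/4}$, the conditional variances of the increments of $\tilde m$ sum to at most $x_j^{3/4}$. Moreover $m=\tilde m$ unless $x_j=1$. So (4.3) gives

$$E_0m^4\le(C_0+1)E_0x_j^{3/2}+2C_0\,32^{-j}E_0\tau_i . \tag{4.5}$$

Now

$$\sum_j16^jx_j^{3/2}\le\sum_{16^j\le\tau_i}16^j+\tau_i^{3/2}\sum_{16^j>\tau_i}4^{-j}\le3\tau_i . \tag{4.6}$$

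Apply Lemma 5(ii) to the pairs $\{\sigma_j,\sigma_j'\}$ of all the coins, with $t_S=\eta4^j$, and use

$$m(\sigma_j)^2m(\sigma_j')^2\le\tfrac12\big(m(\sigma_j)^4+m(\sigma_j')^4\big).$$

By (4.5) and (4.6), coin $i$ contributes at most $(5C_0+3)\eta^2E_0\tau_i$. Summing over $i$ finishes the proof. ∎

**Theorem 1:** Let $1\le k\le n/6$, $Q\ge0$ and $s=1+kQ/n$. For the $k$-nearest neighbor rule with parameters in $[0,1]$ and squared-error or absolute-error loss,

$$\Delta(Q)\asymp\frac1n+\frac{\log^2(1+\min\{k,s\})}{s}.$$

**Proof:** If $s\ge2$, the upper bound follows from Lemma 3, because $\alpha^2n/Q=1/(s-1)\le2/s$. If $s<2$, use $T=0$.

For the lower bound, Lemma 7 gives $\Delta(Q)\ge c(1/n+1/s)$. Put

$$J=\lfloor\log_{16}\min\{k,s\}\rfloor-7 . \tag{4.7}$$

If $J\le0$, the logarithm in the theorem is bounded and we are done. Otherwise it is at most $CJ$, and it remains to prove

$$\Delta(Q)\ge cJ^2/s. \tag{4.8}$$

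We use the types (4.1) and the laws (4.2), with $\eta=(6C_1s)^{-1/2}$. The condition $\eta\le4^{-J}/2$ holds because $4^J\le\sqrt s$.

We first define a function which is rough at all $J$ scales. For $\epsilon_j\in\{-1,0,1\}$, set

$$f\Big(\sum_{j\le J}4^{-j}\epsilon_j\Big)=\sum_{j\le J}4^{-j}\epsilon_j^2 .$$

If two strings first differ at $j$, the arguments differ by at least $4^{-j}/3$ and the values by at most $4\cdot4^{-j}/3$. Thus $f$ is well defined and has Lipschitz constant at most 4. Extend it to $[-1/3,1/3]$ by linear interpolation, keeping it constant beyond the extreme arguments. Then $0\le f\le1/3$.

Define $G$ on $[11/24,13/24]$ by

$$G\Big(\frac12+\frac z8\Big)=\Big(4^{-r}+\frac{4z+f(z)}{256}\Big)^{1/r},\qquad|z|\le\frac13 . \tag{4.9}$$

On this interval $1/5\le G\le1/3$, and the slope of $G^r$ lies in $[0,1/4]$. Extend $G$ linearly to $[0,11/24]$ with $G(0)=0$, and keep it constant on $[13/24,1]$. Then $G$ is Lipschitz on $[0,1]$, with $0\le G'\le1$ almost everywhere.

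Next we choose the distances so that the rule computes approximately $G(p(\omega))$. Let $q=3k/n\le1/2$.

- $K_{\omega,1}$ has density $qG'(u-1)$ on $[1,2]$ and no mass on $[0,1]$.
- $K_{\omega,0}$ has density $q(1-G'(u-1))$ on $[1,2]$ and mass $q(1-p(\omega))$ spread uniformly on $[0,1]$.

In both cases the remaining mass is uniform on $[2,3]$.

In a row of type $\omega$, let $B$ be the number of positions not exceeding $1+p(\omega)$, and let $W$ be the sum of the corresponding parameters. These variables are binomial, with means $k$ and $kG(p(\omega))$. Since $|k\hat\theta-W|\le|B-k|$, we have $E|\hat\theta-G(p(\omega))|\le2/\sqrt k$. Therefore

$$|g(\omega)-G(p(\omega))^r|\le4/\sqrt k . \tag{4.10}$$

We can now bound the number $\delta$ of Lemma 4. The variable $z$ has mean zero under both laws. Since $\epsilon_j^2=(1+\sigma_j\sigma_j')/2$, passing from $\nu_0$ to $\nu_1$ increases the mean of $f(z)$ by $\eta J/2$. By (4.9), it increases the mean of $G(p)^r$ by $\eta J/512$.

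Changing one factor of (4.2) at a time shows that

$$\sum_\omega|\nu_1(\omega)-\nu_0(\omega)|\le\sum_j\eta4^j\le\tfrac43\eta4^J.$$

Also $4^J\le4^{-7}\sqrt k$ by (4.7). With (4.10), this gives

$$\delta\ge\frac{\eta J}{512}-\frac{16}{3}\,\frac{\eta4^J}{\sqrt k}\ge\frac{\eta J}{1024}. \tag{4.11}$$

It remains to check the condition on the divergence. The law $K_{\omega,1}$ does not depend on $\omega$. A draw from $K_{\omega,0}$ can be generated as follows. With probability $q$, toss a coin with heads probability $p(\omega)$, and return a uniform point of $[2,3]$ for heads and of $[0,1]$ for tails. With probability $1-q$, draw from a law which does not depend on $\omega$. This is possible because $q+q(1-G(1))\le1$.

An admissible strategy can therefore be simulated by a coin strategy with $E_0\tau\le qQ\le3s$. By Lemma 8, its divergence is at most $3C_1\eta^2s=1/2$. Lemma 4 and (4.11) now give (4.8). ∎

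### IV.2 Rules With Unequal Weights

**Theorem 2:** Let $1\le k\le n/6$ and $Q\ge n$. For every weighted rule (1.2), with parameters in $[0,1]$ and squared-error or absolute-error loss,

$$c\Big(\frac1n+\frac nQ\sum a_i^2\Big)\le\Delta(Q)\le C\Big(\frac1n+\frac nQ\log^3(k+1)\sum a_i^2\Big).$$

The factor $\log^3(k+1)$ may be omitted if the loss is squared error and $a_i$ is proportional to $(1-1/h)^{i-1}$ for $i\le k$, where $1<h\le k/\log n$.

**Proof:** The upper bound follows from Lemma 3 and (2.2).

For the lower bound, Lemma 7 gives $\Delta(Q)\ge c/n$. Apply it again with $b_i=a_i/a_1$. Since $(Q/n)\sum b_i^2\ge1$, the denominator in (3.7) is at most $2(Q/n)\sum b_i^2$. Hence $\Delta(Q)\ge c(n/Q)\sum a_i^2$.

For the last assertion we combine two known devices. Geometric weights arise by applying the single nearest neighbor rule to a subsample [14], and a square can be estimated by a product of independent draws [8].

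Hold the data fixed and choose a uniform index $I$. Keep each other observation with probability $1/h$. Let $Y$ be the parameter of the kept observation nearest to $X_I$, or zero if there is none. With probability $1-(1-1/h)^k\ge1-1/n$, this observation is among the $k$ nearest. Given that event, its rank has distribution $(a_i)$. Thus

$$|E(Y\mid I)-\hat\theta_I|\le1/n.$$

Let $Y'$ be a second such draw with the same $I$. The variable $(\theta_I-Y)(\theta_I-Y')$ lies in $[-1,1]$ and has mean within $2/n$ of $\hat L_n$. It costs at most $2n/h$ distances on the average.

Average $\lfloor hQ/(2n)\rfloor$ independent copies, or return zero if this number is zero. By Lemma 1, the mean squared error is at most $C(1/n+n/(hQ))$. This suffices, since

$$\sum a_i^2=\frac1{2h-1}\cdot\frac{1+(1-1/h)^k}{1-(1-1/h)^k}\ge\frac1{2h}.\qquad ∎$$

### IV.3 The Voting Rule

**Theorem 3:** Let $k$ be odd, $1\le k\le n/6$, and $Q\ge0$. For the two-class voting rule,

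$$\frac{c}{\min\{n,\,1+Q/n\}}\le\Delta(Q)\le C\Big(\frac1{1+Q/n}+\frac{\sqrt k}{n}\Big).$$

In particular, $\Delta(Q)\asymp n/Q$ for $n\le Q\le n^2/\sqrt k$.

**Proof:** If $Q\ge n$, average $\lfloor Q/n\rfloor$ randomly chosen terms of the deleted estimate and apply Lemma 1. If $Q<n$, use $T=0$. This proves the upper bound.

For the lower bound, put $q=3k/n$ and $\gamma=k^{-1/2}$, and use (3.5) with

$$\phi(u)=\gamma\big(\mathbf 1\{u\le q\}-\mathbf 1\{u>1-q\}\big).$$

Then $\int\phi^2=6/n$.

Let $\Pi$ be the total variation distance between the laws of $k$ independent bits with mean $(1+\gamma)/2$ and of $k$ independent bits with mean $(1-\gamma)/2$. Since $k$ is odd, this distance is attained by the event that ones are in the majority. Total variation is at least one minus the Hellinger affinity, so

$$\Pi\ge1-(1-\gamma^2)^{k/2}\ge1-e^{-1/2}>1/3 .$$

Condition on the positions in a row, whose law does not depend on the type. If the first $k$ positions are at most $q$, then by (3.6) the probability of voting 1 under type $1$ exceeds that under type $-1$ by exactly $\Pi$.

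For any other positions the difference is at least $-\Pi$. Indeed, the first $k$ parameters can be generated from $k$ independent bits with mean $(1+\omega\gamma)/2$, without knowing $\omega$. Each bit is kept, complemented, or replaced by a fair bit or by zero, according to its position.

The number of positions not exceeding $q$ is binomial with mean $2k$. By Cantelli's inequality, it is less than $k$ with probability at most

$$\frac{2k}{2k+(k+1)^2}\le\frac13.$$

Hence $g(1)-g(-1)\ge\Pi/3\ge1/9$, and Lemma 6 gives the lower bound. ∎

### IV.4 Remarks

Each theorem has a lower bound of order at least $1/n$, so Lemma 4 is needed only when $\delta^2\ge c/n$. All the lower bounds therefore hold in a Euclidean space of dimension at most $Cn^2$. In the examples, $\theta$ is a binary function of $X$, so the Bayes risk is zero.

Some growth of the dimension is unavoidable. In $\mathbb R^d$, one can compare each observation in turn with an affine basis of the preceding ones, enlarging the basis when necessary. In this way $n(d+1)$ exact distances determine all the others. The lower bounds thus make no claim about a fixed dimension, or about estimates which read coordinates.

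The estimates constructed above choose all their requests in advance and use the answers only to order neighbors. In the worst case, adaptivity and the numerical values of the distances therefore improve on them by at most a constant factor in Theorem 1.

## V. SUMMARY

The exchange between computation and accuracy noted by Penrod and Wagner has been studied as a minimax problem, with computation measured by the number of distances and with $k\le n/6$. For equal weights, parameters in $[0,1]$, and squared-error or absolute-error loss, the order of the least mean squared error is determined for every budget. Averaging $k$ neighbors permits a saving of order $k/\log^2(k+1)$, and no larger saving is possible for budgets from $n$ up to the order in (1.7). Two-class voting with odd $k$ permits no saving for budgets between $n$ and $n^2/\sqrt k$.

For general nonincreasing weights and budgets of at least $n$, the error is determined by $\sum a_i^2$ up to a factor of order $\log^3(k+1)$. The exact logarithmic factor for arbitrary weights remains open, as does the dependence of these bounds on the dimension.
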